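# Bandwidth-free density estimation in ARMA models with an autoregressive part

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the stationary density of a causal and invertible ARMA process with a nontrivial autoregressive part. We assume only that the innovations have a density and mean zero and that the parameter estimator is root-n consistent. We show that the stationary law of the fitted model, driven by the unsmoothed empirical distribution of the residuals, has a density with probability tending to one. This density and its derivatives of any fixed order admit Bahadur expansions in $L_1$. We give a necessary and sufficient condition for the estimator to be root-n consistent. In the AR(1) model the condition is that the square root of the stationary density be integrable. With finite variance, finite Fisher information and local asymptotic normality, a weighted version is asymptotically efficient if the parameter estimator is.

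**MSC2020 subject classifications:** Primary 62G07, 62G20; secondary 62M10.

**Keywords and phrases:** Bahadur expansion, empirical characteristic function, Riesz product, self-similar measure.

## 1. Introduction

Suppose we observe $X_{1-p},\dots,X_n$ from a stationary ARMA process

$$X_t=\sum_{k=1}^p\varrho_kX_{t-k}+\varepsilon_t+\sum_{k=1}^q\beta_k\varepsilon_{t-k},\quad t\in\mathbb Z,$$

with unknown parameter $\vartheta=(\varrho_1,\dots,\varrho_p,\beta_1,\dots,\beta_q)^\top$. The innovations are independent copies of a random variable $\varepsilon$ with unknown distribution $F$ and density $f$. For $\tau\in\mathbb R^{p+q}$ set

$$A_\tau(z)=1-\sum_{k=1}^p\tau_kz^k,\qquad B_\tau(z)=1+\sum_{k=1}^q\tau_{p+k}z^k,$$

and let $a_j(\tau)$ be the Taylor coefficients of $B_\tau/A_\tau$. We consider the causal case, in which

$$X_t=\sum_{j=0}^\infty a_j\varepsilon_{t-j},\qquad a_j=a_j(\vartheta).$$

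Our aim is to estimate the density $g$ of $X_0$.

The convolution structure of $g$ makes the rate $n^{-1/2}$ possible. See [6] for independent observations and [12, 15] for moving averages. For invertible linear processes this rate is obtained in weighted $L_1$-norms in [18], and in the supremum norm in [16], where $f$ has a fourth moment and a bounded derivative. Location-scale time series are treated in [21]. These papers include models that we do not cover. All of them use kernel smoothing.

The closest result is Theorem 2.1 of Schick and Wefelmeyer [19]. It concerns the AR(1) model with $0<\varrho<1$, and $f$ with finite variance and finite Fisher information. Their estimator $\hat g_{k_n}$ applies the estimated transition operator $k_n+1$ times to a kernel estimator of $g$. The operator is built from a kernel estimator of $f$ with bandwidth $b_n$. They obtain a Bahadur expansion in $L_1$ if the estimator of $\varrho$ is asymptotically linear and

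$$k_n/\log n\to\infty,\qquad nk_n^4b_n^4\to0,\qquad k_n^2/(nb_n^3)\to0.\tag{1.1}$$

Their proof uses consistent estimation of both $f$ and $f'$.

We show that $f$ need not be estimated. Let $\hat\vartheta$ estimate $\vartheta$, and let $\hat F$ be the empirical distribution of the residuals $\hat\varepsilon_1,\dots,\hat\varepsilon_n$. Let $\hat G$ be the law, given the data, of

$$\sum_{j=0}^\infty a_j(\hat\vartheta)\xi_j,\qquad \xi_0,\xi_1,\dots\text{ independent with distribution }\hat F.\tag{1.2}$$

Although $\hat F$ is discrete, a nontrivial autoregressive part ensures that $\hat G$ has a density $\hat g$ with probability tending to one. This density is our estimator. It has no tuning parameters. In the AR(1) model it solves

$$\hat g(x)=\frac1{n|\hat\varrho|}\sum_{i=1}^n\hat g\Big(\frac{x-\hat\varepsilon_i}{\hat\varrho}\Big),\quad x\in\mathbb R.$$

Theorem 2.1 below extends the expansion of [19] to causal and invertible ARMA models with a nontrivial autoregressive part, to derivatives of every order, and to all bandwidths of order $o(n^{-1/4})$, including zero. It requires no smoothness of $f$ and only root-n consistency of $\hat\vartheta$. For the unweighted estimator the only moment condition is $E[\varepsilon]=0$. Theorem 2.2 determines exactly when this estimator is root-n consistent. Theorem 2.3 gives the differentiability needed for efficiency.

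In the AR(1) model, $\hat G$ is a self-similar measure with contraction ratio $\hat\varrho$. Absolute continuity and smoothness of such measures for almost all parameter values are studied in [5, 7, 11, 20]. Almost-everywhere statements do not suffice here, because the ratio and the translations depend on the same data, and we need bounds that do not grow with $n$. Our main tool, Theorem 4.1, therefore holds simultaneously for all parameters near $\vartheta$.

Several ingredients come from earlier work. Counting the scales at which the factors of a Fourier transform are small goes back to Erdős [5] and Kahane [7]. Riesz products are a classical tool for lacunary series [23]. The smoothing effect of infinitely many nonzero coefficients is used in [17], and the form of our influence function appears, for smooth expectations, in [14].

## 2. Results

We use three assumptions.

**(B1)** We have $p\ge1$ and $\varrho_p\neq0$. The polynomials $A_\vartheta$ and $B_\vartheta$ have no common zero and no zero in the closed unit disk.

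**(B2)** The innovations have a density $f$, with $E[|\varepsilon|]<\infty$ and $E[\varepsilon]=0$.

**(B3)** The estimator $\hat\vartheta$ satisfies $\hat\vartheta-\vartheta=O_P(n^{-1/2})$.

In the AR(1) model, (B1) says $0<|\varrho|<1$. An autoregressive part is needed, since for $p=0$ the law (1.2) is discrete. If $\sigma^2=E[\varepsilon^2]$ is finite, the usual least squares estimators satisfy (B3); see [1]. For sample autocorrelations under heavy tails see [2].

Let $d_k(\tau)$ be the Taylor coefficients of $1/B_\tau$. The residuals are $\hat\varepsilon_i=\varepsilon_i(\hat\vartheta)$, where

$$\varepsilon_i(\tau)=\sum_{k=0}^{i-1}d_k(\tau)\Big(X_{i-k}-\sum_{l=1}^p\tau_lX_{i-k-l}\Big),\quad i=1,\dots,n.\tag{2.1}$$

Write $e_i(\tau)$ for the same sum extended over all $k\ge0$, and set $Z_i=-\nabla e_i(\vartheta)$. In the AR(1) model, $\hat\varepsilon_i=X_i-\hat\varrho X_{i-1}$ and $Z_i=X_{i-1}$.

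We consider the empirical distribution of the residuals and its empirical likelihood version,

$$\hat F_1=\frac1n\sum_{i=1}^n\delta_{\hat\varepsilon_i},\qquad \hat F_2=\frac1n\sum_{i=1}^n\frac{\delta_{\hat\varepsilon_i}}{1+\hat\lambda\hat\varepsilon_i}.$$

The weights are those of [9, 10, 19]. If the residuals take both signs, $\hat\lambda$ is the solution of $\sum_i\hat\varepsilon_i/(1+\hat\lambda\hat\varepsilon_i)=0$ that makes all denominators positive. Otherwise $\hat\lambda=0$. In both cases $\hat F_2$ is a probability measure.

To include smoothed estimators, let $K$ be a density with mean zero and finite variance $\sigma_K^2$. For $b\ge0$ let $K_b$ be the image of this law under $z\mapsto bz$, so that $K_0=\delta_0$. From now on $\hat F$ is $\hat F_1*K_b$ or $\hat F_2*K_b$, the law $\hat G$ is given by (1.2), and $\hat g$ is the density of its absolutely continuous part. If $\hat\vartheta$ is not causal, we define $\hat G$ arbitrarily.

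Let $\mathbb H_m$ be the space of integrable functions with $m$ integrable weak derivatives, with norm

$$\|h\|_{(m)}=\max_{0\le k\le m}\|h^{(k)}\|_1.$$

Since $\|h\|_\infty\le\|h'\|_1$, an expansion in every $\mathbb H_m$ also holds in the supremum norm, for each derivative.

Let $\gamma_j$ be the density of $Y_j=X_0-a_j\varepsilon_{-j}$. Section 3 shows that $g$ and the $\gamma_j$ belong to every $\mathbb H_m$ and that the following series converge there:

$$\gamma(x,y)=\sum_{j=0}^\infty\big(\gamma_j(x-a_jy)-g(x)\big),\qquad \dot g(x)=-\sum_{j=0}^\infty\nabla a_j(\vartheta)\,E[\varepsilon\gamma_j'(x-a_j\varepsilon)].$$

If $\sigma^2<\infty$, put $\gamma^*(x,y)=\gamma(x,y)-yE[\varepsilon\gamma(x,\varepsilon)]/\sigma^2$. Finally, let $c_K=\frac12\sigma_K^2\sum_ja_j^2$.

**Theorem 2.1.** *Assume* (B1)–(B3). *Let $b=b_n\ge0$ be a possibly random bandwidth with $b=o_P(1)$, and fix an integer $m\ge0$. For $\hat F=\hat F_1*K_b$, the law $\hat G$ has a density in $\mathbb H_m$ with probability tending to one, and*

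$$\Big\|\hat g-g-(\hat\vartheta-\vartheta)^\top\dot g-\frac1n\sum_{i=1}^n\gamma(\cdot,\varepsilon_i)-b^2c_Kg''\Big\|_{(m)}=o_P(n^{-1/2}+b^2).\tag{2.2}$$

*If $\sigma^2<\infty$, the same holds for $\hat F=\hat F_2*K_b$ with $\gamma^*$ in place of $\gamma$.*

We prove this in Section 6. Note that $g''$ is not identically zero. Hence, for nonrandom $b\to0$, the expansion holds without the bias term and with remainder $o_P(n^{-1/2})$ if and only if $nb^4\to0$.

The theorem also covers the estimator $\hat g_k$ of [19]. That estimator is the density of $\sum_{j=0}^k\hat\varrho^j\xi_j+\hat\varrho^{k+1}\zeta$, where $\zeta$ is drawn independently from the kernel estimator based on $X_0,\dots,X_n$ with kernel $K$ and bandwidth $b$.

**Corollary 2.1.** *Assume* (B1)–(B3) *in the AR(1) model, with $\sigma^2<\infty$ if $\hat F_2$ is used. Let $K$ belong to $\mathbb H_1$. Let $k_n$ and $b_n>0$ be nonrandom, with $nb_n^4\to0$ and $n^{1/2}\bar\varrho^{\,k_n}/b_n\to0$ for some $\bar\varrho\in(|\varrho|,1)$. Then $\|\hat g_{k_n}-\hat g\|_1=o_P(n^{-1/2})$.*

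These rate conditions follow from (1.1). Our $\dot g$ agrees with that of [19], since both are the $L_1$-derivative of $g$ with respect to $\varrho$. Thus Theorem 2.1 of [19] is a special case.

With only a first moment, the average in (2.2) need not be of order $n^{-1/2}$ in $L_1$. To say when it is, let $I_k=[k-\frac12,k+\frac12)$ for $k\in\mathbb Z$, and set

$$N_k(y)=\#\{j\ge0:a_jy\in I_k\},\quad k\neq0.$$

**Theorem 2.2.** *Assume* (B1)–(B3), *and take $\hat F=\hat F_1*K_b$ with $nb^4=o_P(1)$. The following are equivalent.*

(a) $\|\hat g-g\|_1=O_P(n^{-1/2})$.

(b) $\|\hat g-g\|_{(m)}=O_P(n^{-1/2})$ *for every $m$.*

(c) *For every $m$, the sequence $n^{-1/2}\sum_{i=1}^n\gamma(\cdot,\varepsilon_i)$ converges in distribution in $\mathbb H_m$ to a centered Gaussian element.*

(d) $\sum_{k\neq0}(E[N_k^2(\varepsilon)])^{1/2}<\infty$.

*In the AR(1) model they are also equivalent to*

(e) $\int\sqrt{g(x)}\,dx<\infty$.

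*Condition* (d) *holds if $E[|\varepsilon|\log^\alpha(2+|\varepsilon|)]<\infty$ for some $\alpha>1$. The exponent $\alpha=1$ does not suffice.*

The proof is in Section 7. Condition (e) is familiar from the $L_1$-theory of kernel estimators for independent observations [3].

We turn to efficiency. For a distribution $H$ with finite mean, let $g_{\tau,H}$ be the density, if it exists, of $\sum_ja_j(\tau)\xi_j$ with independent $\xi_j$ of law $H$. For $\sigma^2<\infty$, let $\mathcal H$ consist of the $h\in L_2(F)$ with $E[h(\varepsilon)]=E[\varepsilon h(\varepsilon)]=0$.

**Theorem 2.3.** *Assume* (B1), (B2) *and $\sigma^2<\infty$. Let $n^{1/2}(\vartheta_n-\vartheta)\to t$, and let $H_n$ have densities $f_n$ with*

$$\int(1+|y|)\,\big|n^{1/2}(f_n(y)-f(y))-h(y)f(y)\big|\,dy\to0$$

*for some $h\in\mathcal H$. Then, in every $\mathbb H_m$,*

$$n^{1/2}(g_{\vartheta_n,H_n}-g)\to t^\top\dot g+E[\gamma^*(\cdot,\varepsilon)h(\varepsilon)].$$

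The proof is in Section 8. The sequences $f_n$ considered in [19] meet this condition, by (7.4) of that paper.

Suppose now that $f$ has finite variance and finite Fisher information $J_f$, and let $\ell=-f'/f$. Suppose also that the model is locally asymptotically normal. By this we mean that, for each $(t,h)$, there are local alternatives as in Theorem 2.3 with log-likelihood ratio

$$n^{-1/2}\sum_{i=1}^nL_i(t,h)-\tfrac12E[L_1^2(t,h)]+o_P(1),\qquad L_i(t,h)=t^\top Z_i\ell(\varepsilon_i)+h(\varepsilon_i).$$

An estimator $\hat\vartheta$ is then efficient if it has influence function $\Sigma^{-1}Z_i\ell(\varepsilon_i)$, where $\Sigma=J_fE[Z_1Z_1^\top]$. For this expansion and for such estimators see [4, 8, 13].

Take an efficient $\hat\vartheta$ and $\hat F=\hat F_2$, and let $\Phi$ be a continuous linear functional on some $\mathbb H_m$. By Theorem 2.1, $\Phi(\hat g)$ has influence function $L_i(t_\Phi,h_\Phi)$ with

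$$t_\Phi=\Sigma^{-1}\Phi(\dot g),\qquad h_\Phi(y)=\Phi(\gamma^*(\cdot,y)),$$

and $h_\Phi$ belongs to $\mathcal H$. Since $Z_1$ is centered and independent of $\varepsilon_1$,

$$E[L_1(t_\Phi,h_\Phi)L_1(t,h)]=t^\top\Phi(\dot g)+E[h_\Phi(\varepsilon)h(\varepsilon)].$$

By Theorem 2.3, this is the derivative of $\Phi(g)$ in the direction $(t,h)$. The influence function is therefore the canonical gradient, and $\Phi(\hat g)$ is regular and efficient in the sense of the convolution theorem. This applies to integrals of bounded functions and to the values $g^{(k)}(x)$.

## 3. Some auxiliary lemmas

From now on (B1) and (B2) hold. The letter $C$ denotes finite constants that do not depend on $n$ or on summation indices, and $\varphi_H$ is the characteristic function of $H$.

Choose a closed ball $U$ around $\vartheta$ and $r\in(0,1)$ such that every $\tau\in U$ satisfies (B1) and $A_\tau B_\tau$ has no zero in $|z|\le1/r$. By Cauchy's estimates, $a_j(\tau)$, $d_j(\tau)$ and their partial derivatives of orders one and two are bounded by $Cr^j$ on $U$.

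**Lemma 3.1.** *There is a $c\in(0,1)$ such that, for all $\tau\in U$ and $s\in(0,1]$, some $j$ satisfies $cs\le|a_j(\tau)|<s$.*

*Proof.* The function $M_j(\tau)=\max_{i>j}|a_i(\tau)|$ is continuous on $U$. It is positive because $B_\tau/A_\tau$ is not a polynomial. For $j\ge q$ we have

$$a_{j+p}(\tau)=\sum_{k=1}^p\tau_ka_{j+p-k}(\tau).$$

As $\tau_p$ is bounded away from zero, solving for $a_j(\tau)$ gives $c|a_j(\tau)|\le M_j(\tau)$ for some $c\in(0,1)$. By compactness this also holds for $j<q$ after decreasing $c$. Since $a_0(\tau)=1$, there is a last $j$ with $|a_j(\tau)|\ge s$. For this $j$ we have $cs\le M_j(\tau)<s$. □

Put $Q=3/c$. Let $J$ be a positive integer, $\tau\in U$ and $|t|\ge Q^J$. Lemma 3.1 with $s=Q^l/|t|$ gives distinct indices $j_1,\dots,j_J$ such that $s_l=a_{j_l}(\tau)t$ satisfies $3Q^{l-1}\le|s_l|<Q^l$. In particular,

$$|s_1|\ge3,\qquad |s_{l+1}|\ge3|s_l|,\quad l=1,\dots,J-1.\tag{3.1}$$

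**Lemma 3.2.** *Let $H$ be a distribution with $\int|x|\,dH\le M$ and $|\varphi_H(t)|\le M(1+|t|)^{-2m-2}$ for all $t$. Then $H$ has a density in $\mathbb H_m$, with norm bounded in terms of $M$ and $m$.*

*Proof.* Splitting $\int|v|$ at $|x|=R$ and minimizing over $R$ gives

$$\|v\|_1^2\le8\|v\|_\infty\int|xv(x)|\,dx.$$

Let $\chi$ be a Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_l=2^l\chi(2^l\cdot)$, $h_0=\chi*H$, and $h_l=(\chi_l-\chi_{l-1})*H$ for $l\ge1$. For $l\ge1$ the Fourier transform of $h_l$ vanishes outside $2^{l-1}\le|t|\le2^{l+1}$.

For $k\le m$, Fourier inversion and the moment bound give, respectively,

$$\|h_l^{(k)}\|_\infty\le C2^{l(k-2m-1)},\qquad\int|xh_l^{(k)}(x)|\,dx\le C2^{lk}.$$

Hence $\|h_l\|_{(m)}\le C2^{-l/2}$. Thus $\sum_lh_l$ converges in $\mathbb H_m$, and the sum has Fourier transform $\varphi_H$. □

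Let $H$ have a finite mean. A *mixed law* is the law of a series $\sum_ja_j(\tau)\xi_j$, where $\tau\in U$, the $\xi_j$ are independent, at most two of them are set to zero, and each of the others has law $F$ or $H$. Let $S_m(H)$ be the supremum of the $\mathbb H_m$-norms of the densities of the mixed laws. We set $S_m(H)=\infty$ if one of them has no density in $\mathbb H_m$. Clearly $S_m(F)\le S_m(H)$.

Call $H$ *$(\delta,J_0)$-regular* if, whenever $J\ge J_0$, $\tau\in U$ and $Q^J\le|t|\le Q^{J+1}$, at least $J/4$ indices $j$ satisfy both

$$|\varphi_F(a_j(\tau)t)|\le\delta\quad\text{and}\quad|\varphi_H(a_j(\tau)t)|\le\delta.$$

**Lemma 3.3.** *The following hold.*

1. *If $H$ is $(Q^{-8m-8},J_0)$-regular and $\int|y|\,dH\le M$, then $S_m(H)$ has a finite bound that depends on $H$ only through $J_0$ and $M$.*
2. *For every $\delta>0$ there is a $J_0$ such that all $H$ with $\|\varphi_H-\varphi_F\|_\infty\le\delta/2$ are $(\delta,J_0)$-regular.*

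*In particular, $S_m(F)$ is finite for every $m$.*

*Proof.* Let $\delta=Q^{-8m-8}$. For $J\ge J_0$ and $Q^J\le|t|\le Q^{J+1}$, the characteristic function of a mixed law has modulus at most $\delta^{J/4-2}\le C|t|^{-2m-2}$. Its first absolute moment is at most $C(M+E[|\varepsilon|])$. Lemma 3.2 gives the first statement. The second follows from the Riemann–Lebesgue lemma, since (3.1) implies $|s_l|\ge3^l$. □

Thus $g$ and the $\gamma_j$ are uniformly bounded in every $\mathbb H_m$. We have $g=E[\gamma_j(\cdot-a_j\varepsilon)]$ and

$$\|h(\cdot-s)-h\|_{(m)}\le\|h\|_{(m+1)}\min\{2,|s|\}.\tag{3.2}$$

Consequently,

$$\|\gamma_j-g\|_{(m)}\le C|a_j|,\qquad\|\gamma_j(\cdot-a_jy)-g\|_{(m)}\le C\big(|a_j|+\min\{1,|a_jy|\}\big).\tag{3.3}$$

Hence $\Gamma(y)=\gamma(\cdot,y)$ defines a map from $\mathbb R$ to $\mathbb H_m$. It has bounded derivatives of all orders $k\ge1$,

$$\Gamma^{(k)}(y)=\sum_j(-a_j)^k\gamma_j^{(k)}(\cdot-a_jy),$$

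and it satisfies

$$\|\Gamma(y)\|_{(m)}\le C(1+|y|),\qquad E[\Gamma(\varepsilon)]=0,\qquad E[\Gamma''(\varepsilon)]=g''\sum_ja_j^2.\tag{3.4}$$

For a finite signed measure $\nu$, let $|\nu|_*$ be the supremum of $|\int u\,d\nu|$ over twice continuously differentiable $u$ with $|u|,|u'|,|u''|\le1$. Then

$$\|h*\nu\|_{(m)}\le\|h\|_{(m+2)}|\nu|_*.\tag{3.5}$$

Indeed, for $|v|\le1$ and $k\le m$, the function $y\mapsto\int v(x)h^{(k)}(x-y)\,dx$ and its first two derivatives are continuous and bounded by $\|h\|_{(m+2)}$.

Let $\nu^a$ be the image of $\nu$ under $y\mapsto ay$. Let $W$ be the Wasserstein distance of order one, and define

$$D(H,H')=\sum_j|(H-H')^{a_j}|_*.$$

Then $D$ satisfies the triangle inequality. Since $|(H-H')^a|_*\le|a|W(H,H')$, we have $D\le CW$.

**Lemma 3.4.** *For each $m$ and each finite $S$ there is a function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that*

$$\Big\|g_{\tau,H}-g-(\tau-\vartheta)^\top\dot g-\int\Gamma\,dH\Big\|_{(m)}\le|\tau-\vartheta|\,\omega\big(|\tau-\vartheta|+W(H,F)\big)+SD^2(H,F)$$

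*whenever $\tau\in U$ and $S_{m+4}(H)\le S$.*

*Proof.* We first treat $\tau=\vartheta$. Put $\nu_j=(H-F)^{a_j}$. For a set $I$ of at most two indices, let $h_k^I$ be the density of $\sum_{l\notin I}a_l\xi_l$, where the independent $\xi_l$ have law $H$ for $l<k$ and law $F$ for $l\ge k$. Then $h_0^\emptyset=g$, $h_0^{\{j\}}=\gamma_j$, and

$$h_{k+1}^I-h_k^I=h_k^{I\cup\{k\}}*\nu_k,\quad k\notin I.$$

Telescoping twice gives

$$h_N^\emptyset-g=\sum_{j<N}\gamma_j*\nu_j+\sum_{k<j<N}h_k^{\{j,k\}}*\nu_k*\nu_j.$$

By (3.5), both series converge absolutely in $\mathbb H_m$ as $N\to\infty$. The first has sum $\int\Gamma\,dH$, and the second has norm at most $SD^2(H,F)$. The laws with densities $h_N^\emptyset$ converge weakly to the law with density $g_{\vartheta,H}$. This proves the claim for $\tau=\vartheta$.

Now let $\gamma_{j,\tau,H}$ be the density of $\sum_{l\neq j}a_l(\tau)\xi_l$ when all $\xi_l$ have law $H$, and put

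$$\dot g_{\tau,H}=-\sum_j\nabla a_j(\tau)\int y\,\gamma'_{j,\tau,H}(\cdot-a_j(\tau)y)\,dH(y).$$

We claim that the components of $\dot g_{\tau,H}$ are continuous in $\mathbb H_m$ as functions of $\tau\in U$ and of $H$ with $S_{m+4}(H)\le S$, where $H$ varies in the metric $W$.

Let $(\tau_n,H_n)\to(\tau,H)$ in this set. Choose $\zeta_n$ and $\zeta$ with laws $H_n$ and $H$ and with $E[|\zeta_n-\zeta|]\to0$. Fix $j$, and write $h_n=\gamma_{j,\tau_n,H_n}$ and $h=\gamma_{j,\tau,H}$. Coupling the series term by term shows $W(h_n,h)\to0$. Convolve with the $N(0,s^2)$ density $\phi_s$ and use (3.2) and (3.5) to get

$$\|h_n-h\|_{(m+1)}\le2Ss+\|\phi_s\|_{(m+3)}W(h_n,h),\quad s>0.$$

Hence $\|h_n-h\|_{(m+1)}\to0$. The $j$th integrals in $\dot g_{\tau_n,H_n}$ and $\dot g_{\tau,H}$ differ in norm by at most

$$SE[|\zeta_n-\zeta|]+E[|\zeta|]\,\|h_n-h\|_{(m+1)}+SE\big[|\zeta|\min\{2,|a_j(\tau_n)\zeta_n-a_j(\tau)\zeta|\}\big],$$

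which tends to zero. The terms of the series are bounded by $Cr^j$, so the claim follows.

The Fourier transform of $\dot g_{\tau,H}$ is the gradient in $\tau$ of $E[\exp(\mathrm it\sum_ja_j(\tau)\xi_j)]$. Comparing Fourier transforms yields

$$g_{\tau,H}-g_{\vartheta,H}=\int_0^1(\tau-\vartheta)^\top\dot g_{\vartheta+s(\tau-\vartheta),H}\,ds.$$

Continuity at $(\vartheta,F)$ completes the proof. □

## 4. Behavior of the characteristic function of the residuals

Let $\mathcal F_i=\sigma(\varepsilon_k:k\le i)$ and $V_i=C\sum_{k\ge0}r^k|X_{i-k}|$. The sequence $V_i$ is stationary, ergodic and integrable. It is square-integrable if $\sigma^2<\infty$.

For $C$ large, (2.1) shows that $V_i$ bounds $\varepsilon_i(\tau)$, $e_i(\tau)$ and their first two derivatives on $U$, and that

$$\sup_{\tau\in U}|\varepsilon_i(\tau)-e_i(\tau)|\le r^iV_0,\qquad e_i(\vartheta)=\varepsilon_i.\tag{4.1}$$

The coefficient of $X_i$ in (2.1) is one. Hence $\varepsilon_i(\tau)-\varepsilon_i$ and $Z_i$ are $\mathcal F_{i-1}$-measurable. Moreover, $E[Z_i]=0$ by (B2).

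Fix a strictly positive probability density $w$ whose characteristic function vanishes outside $[-1,1]$. The convolution of the Fejér density with a normal density is an example.

**Lemma 4.1.** *Let $s_1,\dots,s_J$ satisfy* (3.1), *let $z_1,\dots,z_J$ be complex numbers of modulus at most one, and put $T(x)=J^{-1}\sum_l\operatorname{Re}(z_le^{\mathrm is_lx})$. Then*

$$\int\mathbf 1[T(x)\ge\eta]\,w(x)\,dx\le e^{-\eta^2J/4},\quad0<\eta\le1.$$

*Proof.* Consider the positive Riesz product

$$\Pi(x)=\prod_{l=1}^J\Big(1+\frac\eta2\operatorname{Re}(z_le^{\mathrm is_lx})\Big).$$

By (3.1), every term of its expansion other than the leading $1$ has a frequency of modulus at least $3/2$. Thus $\int\Pi w=1$. The inequality $1+u\ge e^{u-u^2}$ for $|u|\le1/2$ shows that $\Pi\ge e^{\eta^2J/4}$ on $\{T\ge\eta\}$. □

Let $F_{n,\tau}$ be the empirical distribution of $\varepsilon_1(\tau),\dots,\varepsilon_n(\tau)$, and let $\varphi_n(\cdot,\tau)$ be its characteristic function. This function is almost periodic, so it does not tend to zero. It is nevertheless small at many of the frequencies that matter.

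**Theorem 4.1.** *Assume* (B1) *and* (B2). *For every $\delta>0$ there is a $J_0$ such that, with probability tending to one, all the distributions $F_{n,\tau'}$, $\tau'\in U$, are $(\delta,J_0)$-regular.*

*Proof.* Choose $\eta\in(0,1)$ with $\sqrt{14\eta}+\eta\le\delta$. Since $w$ is positive, there is an $M\ge1$ for which $\mathcal A=\{f\le Mw\}$ satisfies $F(\mathcal A)>1-\eta$. Choose $J_0$ so large that

$$2M^\eta\le e^{\eta^3J_0/8}\quad\text{and}\quad|\varphi_F(s)|\le\eta\ \text{ for }|s|\ge3^{J_0/4}.$$

Let $\Omega_n$ be the event that at most $\eta n$ of $\varepsilon_1,\dots,\varepsilon_n$ lie outside $\mathcal A$ and that $n^{-1}\sum_{i=1}^nV_i\le E[V_0]+1$. Then $P(\Omega_n)\to1$. We assume $n\ge1/\eta$.

First fix $J\ge J_0$ and a point $(\tau,\tau',t)$ of

$$\mathcal T_J=U\times U\times\{t:Q^J\le|t|\le Q^{J+1}\}.$$

Take $s_l=a_{j_l}(\tau)t$ as in (3.1). Expanding the squares gives

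$$\frac1J\sum_{l=1}^J|\varphi_n(s_l,\tau')|^2=\frac1n+\frac2n\sum_{i=1}^nT_i,\qquad T_i=\frac1J\sum_{l=1}^J\operatorname{Re}(z_{il}e^{\mathrm is_l\varepsilon_i}),\tag{4.2}$$

where

$$z_{il}=\frac1n\sum_{k=1}^{i-1}\exp\big(\mathrm is_l(\varepsilon_i(\tau')-\varepsilon_i-\varepsilon_k(\tau'))\big).$$

The $z_{il}$ are $\mathcal F_{i-1}$-measurable and have modulus at most one. By Lemma 4.1, the events $\mathcal B_i=\{\varepsilon_i\in\mathcal A,\ T_i\ge\eta\}\in\mathcal F_i$ satisfy

$$P(\mathcal B_i\mid\mathcal F_{i-1})\le Me^{-\eta^2J/4}\le1.$$

Call the point $(\tau,\tau',t)$ *bad* if at least $\eta n$ of these events occur. Successive conditioning and a union bound over subsets of $\{1,\dots,n\}$ show that this has probability at most

$$2^n\big(Me^{-\eta^2J/4}\big)^{\eta n}\le e^{-\eta^3nJ/8}.\tag{4.3}$$

Suppose that $\Omega_n$ occurs and the point is not bad. Then $T_i<\eta$ for all but at most $2\eta n$ indices. Since $T_i\le1$, the average in (4.2) is at most $7\eta$. Thus $|\varphi_n(s_l,\tau')|\le\sqrt{14\eta}$ for at least $J/2$ values of $l$. As $|s_l|\ge3^l$, we have $|\varphi_F(s_l)|>\eta$ for at most $J/4$ values of $l$. Hence at least $J/4$ indices $j$ satisfy

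$$\max\big\{|\varphi_F(a_j(\tau)t)|,\ |\varphi_n(a_j(\tau)t,\tau')|\big\}\le\sqrt{14\eta}.\tag{4.4}$$

It remains to make this uniform. On $\Omega_n$ we have $|\partial_s\varphi_n(s,\tau')|\le C$ and $|\nabla_{\tau'}\varphi_n(s,\tau')|\le C|s|$. Also $|\varphi_F'|\le E[|\varepsilon|]$. The left-hand side of (4.4) is therefore Lipschitz on $\mathcal T_J$ with constant $C_1Q^J$, where $C_1$ does not depend on $j$, $J$ or $n$.

Choose a nonrandom $\eta/(C_1Q^J)$-net in $\mathcal T_J$ with at most $e^{C_2J}$ points. By (4.3), the probability that one of these nets contains a bad point is at most

$$\sum_{J\ge J_0}\exp\big(-(\eta^3n/8-C_2)J\big),$$

which tends to zero. If $\Omega_n$ occurs and no net point is bad, then at every point of every $\mathcal T_J$, $J\ge J_0$, at least $J/4$ indices satisfy (4.4) with right-hand side $\sqrt{14\eta}+\eta\le\delta$. □

## 5. Behavior of the innovation distribution estimators

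We now also assume (B3). Whenever $\hat F_2$ or $\hat\lambda$ appears, we assume $\sigma^2<\infty$. Put $\Delta=\hat\vartheta-\vartheta$. On the event $\{\hat\vartheta\in U\}$, whose probability tends to one, (4.1) gives

$$|\hat\varepsilon_i-\varepsilon_i|\le|\Delta|V_i+r^iV_0,\qquad|\hat\varepsilon_i-\varepsilon_i+\Delta^\top Z_i|\le|\Delta|^2V_i+r^iV_0.\tag{5.1}$$

**Lemma 5.1.** *Let $u$ map $\mathbb R$ into a separable Banach space and have a bounded and Lipschitz derivative. Then*

$$\Big\|\frac1n\sum_{i=1}^n\big(u(\hat\varepsilon_i)-u(\varepsilon_i)\big)\Big\|=o_P(n^{-1/2}).$$

*Proof.* By (5.1), replacing $\hat\varepsilon_i$ with $\varepsilon_i-\Delta^\top Z_i$ changes the average by $O_P(1/n)$. The resulting average equals $-\Delta^\top n^{-1}\sum_iZ_iu'(\varepsilon_i)$ plus a remainder. On $\{|\Delta|\le n^{-1/4}\}$ the remainder has norm at most

$$C|\Delta|\,\frac1n\sum_{i=1}^nV_i\min\{1,n^{-1/4}V_i\}.$$

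The expectation of the last average tends to zero by dominated convergence.

The ergodic theorem extends to Bochner integrable variables by approximation with simple functions. It gives $n^{-1}\sum_iZ_iu'(\varepsilon_i)\to E[Z_1]E[u'(\varepsilon)]=0$. □

The next lemma follows the standard empirical likelihood argument [10].

**Lemma 5.2.** *We have $\hat\lambda=(n\sigma^2)^{-1}\sum_i\varepsilon_i+o_P(n^{-1/2})$ and $\max_i|\hat\lambda\hat\varepsilon_i|=o_P(1)$.*

*Proof.* By (5.1), $\sum_i(\hat\varepsilon_i-\varepsilon_i)^2=O_P(1)$. Hence $\hat\sigma^2=n^{-1}\sum_i\hat\varepsilon_i^2$ is consistent for $\sigma^2$, and $\max_i|\hat\varepsilon_i|=o_P(n^{1/2})$. Also, the residuals take both signs with probability tending to one. By Lemma 5.1, their mean $\hat\mu$ equals $n^{-1}\sum_i\varepsilon_i+o_P(n^{-1/2})$.

The equation for $\hat\lambda$ can be written as

$$\hat\mu=\hat\lambda\,\frac1n\sum_{i=1}^n\frac{\hat\varepsilon_i^2}{1+\hat\lambda\hat\varepsilon_i}.$$

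It implies $|\hat\lambda|\hat\sigma^2\le|\hat\mu|(1+|\hat\lambda|\max_i|\hat\varepsilon_i|)$. Thus $\hat\lambda=O_P(n^{-1/2})$, which gives the second claim. The equation now reads $\hat\mu=\hat\lambda(\sigma^2+o_P(1))$, which gives the first. □

Let $\kappa(x)=\frac12e^{-|x|}$. We shall use the identity $u=\kappa*(u-u'')$. It holds for $u\in\mathbb H_2$, and for bounded $u$ with two bounded continuous derivatives.

**Lemma 5.3.** *Let $b=o_P(1)$. Both choices of $\hat F$ satisfy*

$$W(\hat F,F)=o_P(1),\qquad D(\hat F,F)=O_P\big(n^{-1/2}(\log n)^{3/2}+b^2\big).$$

*For every $m$ there is a finite $S$ such that $S_m(\hat F)\le S$ with probability tending to one.*

*Proof.* Let $\mathbb F_n$ be the empirical distribution of $\varepsilon_1,\dots,\varepsilon_n$. Since $F$ has a finite mean, $W(\mathbb F_n,F)\to0$ almost surely. By (5.1), $W(\hat F_1,\mathbb F_n)=O_P(n^{-1/2})$. Testing against Lipschitz functions that vanish at zero and using Lemma 5.2, we get

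$$W(\hat F_2,\hat F_1)\le\frac{|\hat\lambda|}n\sum_{i=1}^n\frac{\hat\varepsilon_i^2}{1+\hat\lambda\hat\varepsilon_i}=O_P(n^{-1/2}).$$

For any $H$ we have $W(H*K_b,H)\le b\sigma_K$. As $K$ has mean zero, Taylor's formula gives $D(H*K_b,H)\le c_Kb^2$. This proves the claim about $W$. In view of $D\le CW$, it also reduces the claim about $D$ to a bound on $D(\mathbb F_n,F)$.

The identity preceding the lemma gives $|\nu|_*\le2\|\kappa*\nu\|_1$. The density $h=\kappa*f$ has a finite mean. Since $\kappa^2\le\kappa$, the expectation of $|\kappa*(\mathbb F_n-F)(x)|$ is at most $\min\{(h(x)/n)^{1/2},2h(x)\}$. Hence

$$E\big[|\mathbb F_n-F|_*\big]\le2n^{-1/2}\int_{|x|\le n}\sqrt h\,dx+4\int_{|x|>n}h\,dx\le C\Big(\frac{\log n}n\Big)^{1/2}.$$

The last step uses the Cauchy–Schwarz inequality with weight $1+|x|$ and Markov's inequality. Now $|(\mathbb F_n-F)^{a_j}|_*$ is bounded both by $C|\mathbb F_n-F|_*$ and by $|a_j|W(\mathbb F_n,F)$. Therefore

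$$E[D(\mathbb F_n,F)]\le C\sum_j\min\Big\{\Big(\frac{\log n}n\Big)^{1/2},r^j\Big\}\le Cn^{-1/2}(\log n)^{3/2}.$$

Finally, Lemma 5.2 and $|\varphi_{K_b}|\le1$ give $|\varphi_{\hat F}(s)|\le|\varphi_n(s,\hat\vartheta)|+o_P(1)$ uniformly in $s$. Apply Theorem 4.1 with $\delta=\frac12Q^{-8m-8}$. It shows that $\hat F$ is $(Q^{-8m-8},J_0)$-regular with probability tending to one. Also $\int|y|\,d\hat F\to E[|\varepsilon|]$ in probability. Lemma 3.3 gives the last claim. □

## 6. Proof of Theorem 2.1

By Lemma 5.3, there is a finite $S$ such that $\hat\vartheta\in U$ and $S_{m+4}(\hat F)\le S$ with probability tending to one. On this event $\hat G$ has the density $\hat g=g_{\hat\vartheta,\hat F}\in\mathbb H_m$. Lemmas 3.4 and 5.3 give, in $\mathbb H_m$,

$$\hat g-g-\Delta^\top\dot g=\int\Gamma\,d\hat F+o_P(n^{-1/2})+O_P\big(n^{-1}(\log n)^3+b^4\big).\tag{6.1}$$

Since $\Gamma''$ is bounded and Lipschitz,

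$$\big\|\Gamma(y+bz)-\Gamma(y)-bz\Gamma'(y)-\tfrac12b^2z^2\Gamma''(y)\big\|_{(m)}\le Cb^2z^2\min\{1,b|z|\}.$$

Integrate with respect to $K(z)\,dz$ and $d\hat F_k(y)$, for $k=1,2$. We have $W(\hat F_k,F)=o_P(1)$, so $\int\Gamma''\,d\hat F_k\to E[\Gamma''(\varepsilon)]$ in probability. With (3.4) we obtain

$$\int\Gamma\,d(\hat F_k*K_b)=\int\Gamma\,d\hat F_k+b^2\big(c_Kg''+o_P(1)\big).\tag{6.2}$$

Lemma 5.1 with $u=\Gamma$ gives

$$\int\Gamma\,d\hat F_1=\frac1n\sum_{i=1}^n\Gamma(\varepsilon_i)+o_P(n^{-1/2}).\tag{6.3}$$

Together, (6.1)–(6.3) prove (2.2).

For the weighted estimator, write

$$\int\Gamma\,d\hat F_2-\int\Gamma\,d\hat F_1=-\hat\lambda\,\frac1n\sum_{i=1}^n\frac{\hat\varepsilon_i\Gamma(\hat\varepsilon_i)}{1+\hat\lambda\hat\varepsilon_i}.$$

The denominators tend to one uniformly, by Lemma 5.2. Moreover,

$$\|y\Gamma(y)-y'\Gamma(y')\|_{(m)}\le C(1+|y|+|y'|)|y-y'|.$$

The bound $\sum_i(\hat\varepsilon_i-\varepsilon_i)^2=O_P(1)$, the Cauchy–Schwarz inequality and the law of large numbers now show that the average converges in probability to $E[\varepsilon\Gamma(\varepsilon)]$. Lemma 5.2 and (6.3) yield

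$$\int\Gamma\,d\hat F_2=\frac1n\sum_{i=1}^n\gamma^*(\cdot,\varepsilon_i)+o_P(n^{-1/2}).$$

With (6.1) and (6.2), this proves the second expansion. □

*Proof of Corollary 2.1.* The estimator $\hat g$ is obtained from $\hat g_k$ by replacing $\zeta$ with a variable $\zeta'$ of law $\hat G$. Given the data, both variables have first absolute moments of order $O_P(1)$. Both estimators have $K_b$ as a convolution factor, and $\|K_b(\cdot-s)-K_b\|_1\le\|K'\|_1|s|/b$. Hence

$$\|\hat g_{k_n}-\hat g\|_1\le b_n^{-1}|\hat\varrho|^{k_n+1}O_P(1).$$

This is $o_P(n^{-1/2})$, because $|\hat\varrho|\le\bar\varrho$ with probability tending to one. □

## 7. Proof of Theorem 2.2

Write $\|\cdot\|_F$ for the norm of $L_2(F)$. For a function $v(x,y)$ put $[v]=\int\|v(x,\cdot)\|_F\,dx$. Minkowski's inequality gives $[h*v]\le\|h\|_1[v]$ for convolution in $x$.

The function

$$\Lambda(y)=\sum_j\min\{1,|a_jy|\}$$

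is at most $C\log(2+|y|)$. Thus $\|\Lambda\|_F$ is finite. So is each $\|N_k\|_F$, because $N_k\le2\Lambda$. Put $X^*=\sum_j|a_j\varepsilon_{-j}|$, and fix a positive integer $M$ with $P(X^*\le M)\ge1/2$.

*Condition (d) implies (c).* Put $V(x,y)=\sum_j|\kappa(x-a_jy)-\kappa(x)|$. Use $\kappa(x-s)\le e^{|s|}\kappa(x)$, and distinguish whether $a_jy$ lies in $I_0$. This gives

$$V(x,y)\le2\kappa(x)\Lambda(y)+2\sum_{k\ne0}\kappa(x-k)N_k(y).$$

Hence (d) implies $[V]<\infty$.

Let $v_j(x,y)=\kappa(x-a_jy)-E[\kappa(x-a_j\varepsilon)]$. Centering does not increase second moments, so $[v_j]\le[V]$ and $[\sum_jv_j]\le[V]$. With $\tilde h=h-h''$ we have

$$\partial_x^k\gamma=\sum_j\tilde\gamma_j^{(k)}*v_j=\tilde g^{(k)}*\sum_jv_j+\sum_j\big(\tilde\gamma_j^{(k)}-\tilde g^{(k)}\big)*v_j.$$

By (3.3), $[\partial_x^k\gamma]\le C[V]<\infty$ for every $k$.

We use the central limit theorem in $L_1(\mu)$ for a $\sigma$-finite $\mu$; see [22], p. 92. It states that normalized sums of independent copies of a centered element $Z$ converge to a Gaussian limit if $\int(E[Z^2(x)])^{1/2}d\mu(x)<\infty$. The tail condition stated there follows, since Minkowski's inequality gives $E[\|Z\|_1^2]<\infty$. The map $h\mapsto(h,h',\dots,h^{(m)})$ identifies $\mathbb H_m$ with a closed subspace of $L_1(\mathbb R\times\{0,\dots,m\})$. This proves (c).

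By Theorem 2.1, (c) implies (b). Clearly (b) implies (a).

*Condition (a) implies (d).* By Theorem 2.1, the process $\mathbb G_n=n^{-1/2}\sum_i\gamma(\cdot,\varepsilon_i)$ satisfies $\|\mathbb G_n\|_1=O_P(1)$. By (3.3), $|\gamma(x,y)|\le C(1+\Lambda(y))$, so $\|\gamma(x,\cdot)\|_F$ is bounded in $x$. For $R>0$ put

$$\zeta_n=\int_{-R}^R|\mathbb G_n(x)|\,dx,\qquad s_R=\int_{-R}^R\|\gamma(x,\cdot)\|_F\,dx.$$

Minkowski's inequality gives $E[\zeta_n^2]\le s_R^2$. The scalar central limit theorem, uniform integrability and dominated convergence give $E[\zeta_n]\to(2/\pi)^{1/2}s_R$. By the Paley–Zygmund inequality,

$$\liminf_nP(\|\mathbb G_n\|_1\ge s_R/3)\ge1/(2\pi).$$

This holds for every $R$, so $[\gamma]<\infty$.

Let $u_k:\mathbb R\to[0,1]$ be Lipschitz with constant one, equal to one for $|x-k|\le M+1$, and zero for $|x-k|\ge M+2$. Let $\mathcal E_k=\{|X_0-k|\le M+2\}$. We have

$$\int u_k(x)\gamma(x,y)\,dx=\sum_jE\big[u_k(Y_j+a_jy)-u_k(X_0)\big].$$

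For large $|k|$ we have $P(\mathcal E_k)\le1/4$. A term with $a_jy\in I_k$ is then at least $1/4$, because $|Y_j|\le X^*$. Every other term is at least

$$-E\big[\mathbf 1_{\mathcal E_k}\big(\min\{1,|a_jy|\}+|a_j\varepsilon_{-j}|\big)\big].$$

Hence, for large $|k|$,

$$\tfrac14N_k(y)\le\int u_k(x)|\gamma(x,y)|\,dx+\Lambda(y)P(\mathcal E_k)+E[X^*\mathbf 1_{\mathcal E_k}].$$

Take $L_2(F)$-norms and sum over these $k$. The right-hand sides add up to at most $(2M+5)([\gamma]+\|\Lambda\|_F+E[X^*])$, which proves (d).

*The moment conditions.* Let $u(x)=|x|\log^\alpha(2+|x|)$ with $\alpha>1$. Then $\sum_{k\ne0}1/u(k)<\infty$. Also $u(k)\le Cu(x)$ for $x\in I_k$, and $u(a_jy)\le C|a_j|u(y)$. The Minkowski and Cauchy–Schwarz inequalities give

$$\sum_{k\ne0}\|N_k\|_F\le\sum_j\sum_{k\ne0}P(a_j\varepsilon\in I_k)^{1/2}\le C\sum_j|a_j|^{1/2}(E[u(\varepsilon)])^{1/2}.$$

This proves sufficiency.

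On the other hand, $a_0=1$ gives $\|N_k\|_F\ge F(I_k)^{1/2}\ge\int_{I_k}\sqrt f$. Take a symmetric $f$ proportional to $(|x|\log|x|\log\log|x|)^{-2}$ for large $|x|$. It has the stated moment with $\alpha=1$, but $\int\sqrt f=\infty$, so (d) fails.

*The AR(1) model.* For a finite measure $\nu$ put $\mathcal R(\nu)=\sum_k\nu(I_k)^{1/2}$. This functional is monotone and countably subadditive. Since $I_k+I_l$ meets at most three of the intervals, $\mathcal R(\nu*\nu')\le3\mathcal R(\nu)\mathcal R(\nu')$.

Let $\mu_j$ be the law of $a_j\varepsilon$ restricted to the complement of $I_0$. The measure $\mu=\sum_j\mu_j$ is finite, and $\mu(I_k)=E[N_k(\varepsilon)]$ for $k\ne0$. For $a_j=\varrho^j$ we have $N_k\le1+\log3/\log(1/|\varrho|)$. Hence (d) is equivalent to $\mathcal R(\mu)<\infty$.

Suppose $\mathcal R(\mu)<\infty$. By the Borel–Cantelli lemma, the set of $j$ with $a_j\varepsilon_{-j}\notin I_0$ is almost surely finite. Splitting according to its value $\mathcal J$ gives the law $G$ of $X_0$ as

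$$G=\sum_{\mathcal J}\pi_{\mathcal J}*\mu_{\mathcal J}.$$

Here $\mu_{\mathcal J}$ is the convolution of the $\mu_j$ with $j\in\mathcal J$, and $\pi_{\mathcal J}$ is the distribution of $\sum_{j\notin\mathcal J}a_j\varepsilon_{-j}$ restricted to the event that all its summands lie in $I_0$. We have

$$\int e^{|x|}\,d\pi_{\mathcal J}(x)\le\prod_j\big(1+2|a_j|E[|\varepsilon|]\big)<\infty.$$

Thus $\kappa*\pi_{\mathcal J}\le C\kappa$ for all $\mathcal J$, and hence $\kappa*G\le C\sum_{s\ge0}\kappa*\mu^{*s}/s!$. The measure $\kappa*G$ gives $I_k$ mass at least $G(I_k)/(2e)$. Therefore

$$\int\sqrt g\,dx\le\mathcal R(G)\le C\mathcal R(\kappa*G)\le C\sum_{s\ge0}\frac{(3\mathcal R(\mu))^s}{\sqrt{s!}}<\infty.$$

Conversely, assume (e). Write $X_0=X'+X''$, where $X'$ collects the terms with even $j$ and $X''$ those with odd $j$. By Lemma 3.3 for the parameter $\varrho^2$, both have continuous densities. Hence the density of $X''$ is at least some $c'>0$ on an interval $[x_0-1/s,x_0+1/s]$, with $s$ a positive integer. For every interval $I$ of length $1/s$ it follows that $g\ge c'P(X'\in I)$ on $x_0+I$. Dividing each $I_k$ into $s$ such intervals, we see that (e) implies

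$$\sum_kP(X'\in I_k)^{1/2}<\infty.$$

For $|k|>M+1$, consider the events

$$\Big\{a_j\varepsilon_{-j}\in I_k,\ \sum_{l\ne j}|a_l\varepsilon_{-l}|\le M\Big\},\quad j\text{ even}.$$

They are disjoint, and the $j$th has probability at least $\mu_j(I_k)/2$. Each implies that $X'\in I_l$ for some $l$ with $|l-k|\le M$. Hence

$$\sum_{j\text{ even}}\mu_j(I_k)\le2\sum_{|l-k|\le M}P(X'\in I_l).$$

This shows $\mathcal R(\sum_{j\text{ even}}\mu_j)<\infty$. Exchanging $X'$ and $X''$ gives the same for odd $j$. Thus $\mathcal R(\mu)<\infty$. □

## 8. Proof of Theorem 2.3

The assumption on $f_n$ gives $\int(1+|y|)|f_n(y)-f(y)|\,dy=O(n^{-1/2})$. Hence $W(H_n,F)$, $D(H_n,F)$ and $\|\varphi_{H_n}-\varphi_F\|_\infty$ are all of order $O(n^{-1/2})$. By Lemma 3.3, $S_{m+4}(H_n)$ is bounded for large $n$.

Lemma 3.4 and $E[\Gamma(\varepsilon)]=0$ now yield, in $\mathbb H_m$,

$$n^{1/2}(g_{\vartheta_n,H_n}-g)=t^\top\dot g+\int\Gamma(y)\,n^{1/2}\big(f_n(y)-f(y)\big)\,dy+o(1).$$

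By (3.4), the integral converges to $E[\Gamma(\varepsilon)h(\varepsilon)]$. This equals $E[\gamma^*(\cdot,\varepsilon)h(\varepsilon)]$, because $E[\varepsilon h(\varepsilon)]=0$. □

## References

[1] Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer, New York.

[2] Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* **14** 533–558.

[3] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

[4] Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Ann. Statist.* **25** 786–817.

[5] Erdős, P. (1940). On the smoothness properties of a family of Bernoulli convolutions. *Amer. J. Math.* **62** 180–186.

[6] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89** 517–525.

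[7] Kahane, J.-P. (1971). Sur la distribution de certaines séries aléatoires. *Bull. Soc. Math. France, Mém.* **25** 119–122.

[8] Koul, H. L. and Schick, A. (1997). Efficient estimation in nonlinear autoregressive time-series models. *Bernoulli* **3** 247–277.

[9] Müller, U. U., Schick, A. and Wefelmeyer, W. (2005). Weighted residual-based density estimators for nonlinear autoregressive models. *Statist. Sinica* **15** 177–195.

[10] Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC, Boca Raton.

[11] Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* **102** 193–251.

[12] Saavedra, A. and Cao, R. (1999). Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. *Stochastic Process. Appl.* **80** 129–155.

[13] Schick, A. and Wefelmeyer, W. (2002). Efficient estimation in invertible linear processes. *Math. Meth. Statist.* **11** 358–379.

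[14] Schick, A. and Wefelmeyer, W. (2004a). Estimating invariant laws of linear processes by U-statistics. *Ann. Statist.* **32** 603–632.

[15] Schick, A. and Wefelmeyer, W. (2004b). Functional convergence and optimality of plug-in estimators for stationary densities of moving average processes. *Bernoulli* **10** 889–917.

[16] Schick, A. and Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35** 815–843.

[17] Schick, A. and Wefelmeyer, W. (2008a). Convergence rates in weighted $L_1$ spaces of kernel density estimators for linear processes. *ALEA* **4** 117–129.

[18] Schick, A. and Wefelmeyer, W. (2008b). Root-n consistency in weighted $L_1$-spaces for density estimators of invertible linear processes. *Stat. Inference Stoch. Process.* **11** 281–310.

[19] Schick, A. and Wefelmeyer, W. (2023). Efficient density estimation in an AR(1) model. *Electron. J. Stat.* **17** 2880–2911.

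[20] Shmerkin, P. and Solomyak, B. (2016). Absolute continuity of self-similar measures, their projections and convolutions. *Trans. Amer. Math. Soc.* **368** 5125–5151.

[21] Truquet, L. (2019). Root-n consistent estimation of the marginal density in semiparametric autoregressive time series models. *Bernoulli* **25** 2107–2136.

[22] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[23] Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed. Cambridge University Press, Cambridge.
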